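# A Quadratic Law for the Number of Restarts in Symmetric Krylov Subspace Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Golub and Ye observed that the number of outer iterations of their inverse free Krylov method falls quadratically or faster as the number $m$ of inner iterations grows. They could not explain this even for the restarted Lanczos algorithm. We prove that, in exact arithmetic, restarted Lanczos behaves in this way on every symmetric matrix. For a tolerance $e^{-\Lambda}$, raising $m$ to $M$ divides the number of outer iterations by at least an absolute constant times $(M/m)^2$, until that number is of order $\Lambda$. We assume that the initial vector has a component in every eigenspace, and that $M/m$ and $\Lambda$ exceed a threshold that is logarithmic in the smallest component and the lowest spectral gaps. The result includes restarted conjugate gradients, and also thick restarts, for which the threshold grows quadratically with the number of retained vectors. It implies a lower bound on the cost of short cycles in terms of the square of the unrestarted iteration count. For a pencil with a simple smallest eigenvalue and a fixed preconditioner, we prove the law for generic initial vectors sufficiently close to the eigenvector.

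## 1 Introduction

Krylov subspace methods for large symmetric eigenvalue problems are usually restarted in order to limit storage. Examples are the implicitly restarted Lanczos algorithm [11], the equivalent thick-restart algorithm [8, 12], and the inverse free method of Golub and Ye [6] for $Ax=\lambda Bx$. In each of them one must choose the number $m$ of inner iterations per restart. The basic question is how the number $N_m$ of outer iterations depends on this choice.

Golub and Ye found in their experiments that $N_m$ decreases "quadratically or even exponentially", so that a moderate $m$ already gives nearly the best performance. They pointed out that neither their convergence theory nor that of the Lanczos algorithm accounts for this, even when $B=I$ [6, Section 4].

Upper bounds on the error, such as those in [2, 6, 7, 13], cannot settle the matter. A better bound for a longer cycle does not imply a faster iteration, since the shorter cycle may already do much better than its own bound. Indeed, $k$ cycles apply a polynomial of degree $km$, and with well placed roots this polynomial could be as effective as an unrestarted run. We therefore need a lower bound on the error for the given matrix and the given initial vector.

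The closest earlier work concerns restarted conjugate gradients. Akaike [1] and Forsythe [5] studied the limiting oscillation of this iteration, and its error reduction factors are known to be nondecreasing; see also [4, 10]. Zhuk [14] showed that the restart polynomials converge along even and odd cycles. Colbrook, Stepaniants and Townsend [3] recently determined when the residual directions do so. These results concern one cycle length at a time, mostly as $k\to\infty$. For a stationary iteration, a quadratic acceleration follows from the approximation of $x^k$ by polynomials of degree about $\sqrt k$ [9]. That argument does not apply when the polynomial changes with every cycle.

In this paper, we compare the actual iteration counts for two cycle lengths at a finite tolerance $e^{-\Lambda}$. For the restarted Lanczos algorithm on an arbitrary symmetric matrix, we show that

$$N_M\le C\Big(\frac{m^2}{M^2}N_m+\Lambda\Big)\qquad\text{if } \frac Mm\ge CL\ \text{ and }\ \Lambda\ge CL .$$

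Here $C$ is an absolute constant and $L$ is defined in (1) below. For a random initial vector and a fixed number of retained vectors, $L$ is logarithmic in the order of the matrix and in the lowest gaps. Nothing is assumed about the distribution of the remaining eigenvalues. We know of no earlier comparison of this kind. The proof applies the monotonicity argument of [5] to $A+tI$ for a suitable $t>0$. This confines the shifts of all later cycles to a region determined by the first few cycles.

Section 2 describes the algorithm and Section 3 proves the main results. Section 4 shows that the exponent two is attained by one of the examples in [6]. Section 5 gives local results for preconditioned pencils, and Section 6 gives an example with exponential decrease. Section 7 contains concluding remarks.

## 2 Basic Restarted Krylov Subspace Method

Let $A$ be real symmetric with distinct eigenvalues $\lambda_1<\dots<\lambda_n$. Let $x_0$ be a unit vector whose projections on the eigenspaces have norms $c_i\ge\xi>0$. The iteration stays in the span of these projections, so we may assume that the eigenvalues are simple. We fix the number $d$ of retained vectors, $0\le d<n$, and normalize as follows.

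- If $d\ge1$, we shift and scale so that $\lambda_1=0$ and $\lambda_n=1$, and put $\delta=\min_{i\le d}(\lambda_{i+1}-\lambda_i)$.
- If $d=0$, we assume $A>0$, scale so that $\lambda_n=1$, and put $\delta=\lambda_1$.

In both cases we write

$$\gamma=\lambda_{d+1},\qquad L=(d+1)^2\log\frac{2}{\xi\delta}.\tag{1}$$

If the original matrix has order $n_0$ and $x_0$ is uniformly distributed on the sphere, a union bound shows that $\xi=p\,n_0^{-3/2}$ is admissible with probability at least $1-p$.

**Algorithm 1:** Restarted Lanczos method with $d$ retained vectors.

> Input $m\ge1$, $d\ge 0$ and $x_0$;
>
> For $k=0,1,2,\dots$
>
> $\quad K_k=\operatorname{span}\{x_k,Ax_k,\dots,A^{d+m-1}x_k\}$;
>
> $\quad$ Find the Ritz values $\theta_{k,1}<\dots<\theta_{k,d+m}$ of $A$ on $K_k$;
>
> $\quad u_k(\lambda)=\prod_{i>d}(1-\lambda/\theta_{k,i})$ and $x_{k+1}=u_k(A)x_k$.
>
> End

The roots of $u_k$ are called shifts. Let $X_k=\operatorname{span}\{x_k,\dots,A^{d-1}x_k\}$, and let $\rho_{k,1}<\dots<\rho_{k,d}$ be the Ritz values on $X_k$.

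For $d\ge1$, Algorithm 1 is the implicitly restarted Lanczos algorithm with exact shifts, and $\rho_k=\rho_{k,1}$ is the error in the smallest eigenvalue. For $d=1$ it is the method of Golub and Ye with $B=I$. For $d=0$, the $x_k$ are the residuals of conjugate gradients restarted every $m$ steps, and we let $\rho_k=x_k^TA^{-1}x_k/x_0^TA^{-1}x_0$ be the relative energy error. In all cases $\rho_k$ is nonincreasing, and we define

$$N_m=\min\{k:\rho_k\le e^{-\Lambda}\}.$$

If $n\le d+m$, the first cycle gives the exact answer and $N_m\le1$. In analyzing a run we therefore assume $n>d+m$.

Let $U_k=u_0\cdots u_{k-1}$. The spectral measure $\nu_k$ of $x_k$ has mass $c_i^2U_k(\lambda_i)^2$ at $\lambda_i$. If $A_k$ is the compression of $A$ to $K_k$, then $g(A)x_k=g(A_k)x_k$ for $\deg g<d+m$. We record some standard facts.

**Proposition 1** *Every $\nu_k$ has more than $d+m$ support points. The space $X_{k+1}$ is spanned by the first $d$ Ritz vectors in $K_k$. Moreover $\lambda_i\le\rho_{k+1,i}=\theta_{k,i}\le\rho_{k,i}$ for $i\le d$, and all shifts lie in $[\gamma,1]$.*

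**Proof** Assume the first statement for $\nu_k$, and let $\chi$ be its monic orthogonal polynomial of degree $d+m$. For any monic $g$ of that degree, $\int\chi g\,d\nu_k=\int\chi^2d\nu_k>0$. Since $u_k$ divides $\chi$, we get $g(A)x_{k+1}\ne0$, which is the statement for $\nu_{k+1}$. The $d$-dimensional space $X_{k+1}=u_k(A_k)X_k$ then equals the range of $u_k(A_k)$. The inequalities follow from the minimax characterization. $\Box$

We shall use the notation

$$w_k=\prod_{i\le d}(\lambda-\rho_{k,i}),\qquad W=\prod_{i\le d}(\lambda-\lambda_i),\qquad \chi_k=w_{k+1}u_k,$$

$$\sigma_k=\sum_{i>d}\frac1{\theta_{k,i}},\qquad \Delta_k=\sum_{i\le d}(\rho_{k,i}-\lambda_i),\qquad Z_k=\max_{i>d}|U_k(\lambda_i)|.$$

Thus $w_k$ and $\chi_k$ are orthogonal polynomials for $\nu_k$ of degrees $d$ and $d+m$. For $t\ge0$ and $0\le a\le b<\theta_{k,d+1}$,

$$1+t\sigma_k\le u_k(-t)\le e^{t\sigma_k},\qquad 0<u_k(b)\le u_k(a)e^{-\sigma_k(b-a)}.\tag{2}$$

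Given $t$, write $\hat f=f/f(-t)$. Let $\varphi$ be an orthogonal polynomial for a measure $\nu$, and let $\deg g\le\deg\varphi$ and $g(-t)=1$. Then $q=(g-\hat\varphi)/(\lambda+t)$ is orthogonal to $\varphi$, so

$$\int\frac{\hat\varphi g\,d\nu}{\lambda+t}=\int\frac{\hat\varphi^2d\nu}{\lambda+t},\qquad \int\frac{g^2d\nu}{\lambda+t}=\int\frac{\hat\varphi^2d\nu}{\lambda+t}+\int(\lambda+t)q^2d\nu.\tag{3}$$

This holds whenever $-t$ is neither a support point nor a root of $\varphi$. For $t>0$ we define

$$F_k(t)=\int\frac{\hat w_k^2\,d\nu_k}{\lambda+t},\qquad a_k(t)=2\log u_k(-t)+\log\frac{F_k(t)}{F_{k+1}(t)}.\tag{4}$$

By (3), $F_k(t)$ is the minimum of $\int g^2d\nu_k/(\lambda+t)$ over $\deg g\le d$ with $g(-t)=1$. The minimum over $\deg g\le d+m$ is

$$\int\frac{\hat\chi_k^2\,d\nu_k}{\lambda+t}=\frac{F_{k+1}(t)}{u_k(-t)^2}=e^{-a_k(t)}F_k(t).\tag{5}$$

## 3 Convergence Analysis

We bound the error from above and from below in terms of a single quantity $G_M\ge0$, defined by

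$$\cosh G_M=\max\{|p(-\gamma)|:\ \deg p\le M,\ |p(\lambda_i)|\le1\text{ for all }i\}.$$

It is finite exactly when $M<n$. The Chebyshev polynomial $T_M(1-2\lambda)$ shows that $G_M\ge M\sqrt\gamma$. The main theorem will follow by eliminating $G_M$ between the two bounds. In this section all constants, including those in $O(\cdot)$, are absolute.

We first show that the various measures of error agree up to a factor $e^{O(L)}$, uniformly in $k$.

**Lemma 1** *We have $Z_k\le e^{O(L)}$, $\ \sum_k\sigma_k\Delta_{k+1}=O(L)$, and*

$$\log\rho_k=2\log Z_k+O(L),\qquad \log F_k(t)=2\log Z_k+O(L)\quad\text{for }\gamma\le t\le40(d+1).$$

*If $d\ge1$, then also*

$$Z_k\le e^{O(L)}\prod_{j<k}u_j(\rho_{j+1,d}).\tag{6}$$

**Proof** For $d=0$ we have $\Delta_k=0$, $\ \gamma\xi^2Z_k^2\le\rho_k\le\min(1,Z_k^2)$ and $\xi^2Z_k^2/41\le F_k(t)\le Z_k^2/\gamma$. This gives all the claims.

Let $d\ge1$, and let $V_k$ be the Gram determinant of $x_k,\dots,A^{d-1}x_k$. Then $V_0\le1$. The matrix $u_k(A_k)$ maps these vectors to $x_{k+1},\dots,A^{d-1}x_{k+1}$, and its nonzero eigenvalues are $u_k(\rho_{k+1,i})$, $i\le d$. Hence $V_{k+1}\le V_k\prod_{i\le d}u_k(\rho_{k+1,i})^2$. We bound $V_k$ from below by one term of the Cauchy–Binet formula, whose Vandermonde nodes are at least $\delta$ apart. For each $l\ge d$ this gives

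$$|U_k(\lambda_l)|\prod_{i<d}U_k(\lambda_i)\le e^{O(L)}\prod_{j<k}\prod_{i\le d}u_j(\rho_{j+1,i}).$$

By (2), the choice $l=d$ bounds $\sum\sigma_j\Delta_{j+1}$, and the choices $l>d$ give (6). In particular,

$$e^{-O(L)}Z_k\le U_k(\lambda_i)\le1\qquad(i\le d).\tag{7}$$

Now fix $l>d$ with $|U_k(\lambda_l)|=Z_k$. The trial polynomial $\hat W$ gives $F_k(t)\le\gamma^{-2d-1}Z_k^2$. Since $\hat w_k(-t)=1$, Lagrange interpolation shows that $|\hat w_k|\ge(d+1)^{-1}(\delta/(1+t))^d$ at one of $\lambda_1,\dots,\lambda_d,\lambda_l$. With (7), this gives $F_k(t)\ge e^{-O(L)}Z_k^2$.

The vector $\prod_{i=2}^d(A-\lambda_iI)x_k\in X_k$ has Rayleigh quotient at most $\xi^{-2}\delta^{-2d}Z_k^2$. Conversely, let $y=q(A)x_k$ with $\deg q<d$, scaled so that $\max|q|=1$ on $\lambda_2,\dots,\lambda_d,\lambda_l$. Then $y^TAy\ge e^{-O(L)}Z_k^2$ by (7). Interpolation gives $|q|\le d\delta^{-d}$ on $[0,1]$, so $y^Ty\le e^{O(L)}$. This proves the estimate for $\rho_k$. $\Box$

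We need a global upper bound that depends on the actual spectrum and not only on an interval containing it.

**Theorem 1** *For $n>d+m$ and $k\ge1$,*

$$\log\frac1{\rho_k}\ge\frac{k-1}{5}\log\cosh G_m-O(L).$$

**Proof** Put $g=\log\cosh G_m$, and let $p$ attain the maximum defining $G_m$. The trial polynomial $\hat p\hat w_j$ in (5) gives $a_j(\gamma)\ge2g$. For $k'\le k''$ let $S=\gamma\sum_{k'\le j<k''}\sigma_j$. Summing (4) and using (2) and Lemma 1, we find

$$Z_{k''}/Z_{k'}\le\exp\big(O(L)-(k''-k')g+S\big).\tag{8}$$

Let $k_1$ be the first index with $\rho_{k_1,d}<\gamma/4$. We set $k_1=\infty$ if there is none and $k_1=0$ if $d=0$. We claim that

$$Z_{k''}/Z_{k'}\le\exp\big(O(L)-S/4\big)\tag{9}$$

if $0=k'\le k''<k_1$ or if $k'\ge k_1$. The first case follows from (6) and (2).

In the second case let $s=\gamma/2$ and $j\ge k_1$, and use the definition of $F_j$ with $t=-s$. The matrix $A-sI$ has exactly $d$ negative eigenvalues and is negative definite on $X_j$. Therefore (3) gives

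$$F_j(-s)\ge\int\frac{\hat W^2d\nu_j}{\lambda-s}\ge\xi^2\delta^{2d}Z_j^2.$$

Dropping the negative terms in its definition gives $F_j(-s)\le(4/\gamma)^{2d+1}Z_j^2$. Again by (3),

$$F_j(-s)-\frac{F_{j+1}(-s)}{u_j(s)^2}=z^T(A-sI)z,\qquad\text{where }(A-sI)z=(\hat w_j-\hat\chi_j)(A)x_j\perp X_j.$$

This quantity is nonnegative, for otherwise $A-sI$ would be negative definite on a space of dimension $d+1$. Thus $F_{j+1}(-s)\le e^{-\gamma\sigma_j}F_j(-s)$, and (9) follows.

Multiplying (8) by the fourth power of (9) yields $(Z_{k''}/Z_{k'})^5\le\exp(O(L)-(k''-k')g)$. In one of the two cases we can choose $k''\le k$ with $k''-k'\ge(k-1)/2$. Since $\rho_k\le\rho_{k''}$, Lemma 1 completes the proof. $\Box$

We turn to the lower bound. The next lemma shows that $a_k(t)$ controls the shifts and is nearly nonincreasing in $k$. Let $\alpha_k$ be the largest principal angle between $X_k$ and $X_{k+1}$ in the $(A+tI)$-inner product, with $\alpha_k=0$ if $d=0$. For $d=0$, inequality (11) is the classical monotonicity for restarted conjugate gradients [5, 10], applied to $A+tI$.

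**Lemma 2** *For every $t>0$,*

$$a_k(t)\ge\log u_k(-t)\ge0,\tag{10}$$

$$e^{a_{k+1}(t)}\cos^2\alpha_k\le e^{a_k(t)},\tag{11}$$

*and, if $d\ge1$,*

$$\Big(\frac1{\theta_{k,d}+t}-\frac1{\theta_{k,d+1}+t}\Big)\sin^2\alpha_k\le\frac{\Delta_k-\Delta_{k+1}}{t^2}.\tag{12}$$

**Proof** Let $\varphi_j$, $j\le d+m$, be the orthogonal polynomials for $\nu_k$ with $\varphi_j(0)=1$. Put $I_j=\int\varphi_j\,d\nu_k/(\lambda+t)$. For $j<d+m$ write $\varphi_j-\varphi_{j+1}=\lambda\psi$. Then $\psi$ is an orthogonal polynomial of degree $j$ for $\lambda\,d\nu_k$. Its roots are positive and its leading coefficient has sign $(-1)^j$, so $\psi(-t)>0$. By (3) with $g=1$,

$$I_j-I_{j+1}=\psi(-t)\int\frac{\hat\psi^2\lambda\,d\nu_k}{\lambda+t}\ge0.$$

The same identity gives $F_k(t)=I_d/\varphi_d(-t)$ and $e^{-a_k(t)}F_k(t)=I_{d+m}/\varphi_{d+m}(-t)$. Hence

$$e^{a_k(t)}\ge\frac{\varphi_{d+m}(-t)}{\varphi_d(-t)}=u_k(-t)\prod_{i\le d}\frac{1+t/\rho_{k+1,i}}{1+t/\rho_{k,i}}\ge u_k(-t),$$

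which is (10).

Next let $H=\int\hat w_{k+1}^2d\nu_k/(\lambda+t)$. By (3), (5) and the Cauchy–Schwarz inequality,

$$e^{-a_k}F_k=\int\frac{\hat w_{k+1}\cdot\hat u_k\hat\chi_{k+1}}{\lambda+t}\,d\nu_k\le\big(He^{-a_k-a_{k+1}}F_k\big)^{1/2}.$$

So $e^{a_{k+1}-a_k}\le H/F_k$. Consider

$$y=(A+tI)^{-1}\hat w_k(A)x_k,\qquad y'=(A+tI)^{-1}\hat w_{k+1}(A)x_k.$$

In the $(A+tI)$-inner product their squared norms are $F_k$ and $H$. We also have $y\perp X_k$, $\ y'\perp X_{k+1}$ and $y'-y\in X_k$. Thus $F_k=\operatorname{dist}(y',X_k)^2\ge H\cos^2\alpha_k$, which proves (11).

Finally, normalize the Ritz vectors in $K_k$ in this inner product. They diagonalize the form $z^Tz$, with values $\mu_i=1/(\theta_{k,i}+t)$. Let $\pi_i\in[0,1]$ be the squared norms of their projections on $X_k$. Then $\sum\pi_i=d$ and $\sum_{i>d}\pi_i\ge\sin^2\alpha_k$. The trace of the form on $X_k$ is $\sum\mu_i\pi_i=\sum_{i\le d}1/(\rho_{k,i}+t)$. Therefore

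$$(\mu_d-\mu_{d+1})\sum_{i>d}\pi_i\le\sum_{i\le d}\Big(\frac1{\rho_{k+1,i}+t}-\frac1{\rho_{k,i}+t}\Big)\le\frac{\Delta_k-\Delta_{k+1}}{t^2}.\qquad\Box$$

It follows that one cycle with small $a_k(t)$ keeps all subsequent shifts away from the origin.

**Lemma 3** *If $t\ge20\max(\gamma,\Delta_k)$ and $a_k(t)\le1/10$, then $\sigma_j\le1/(4t)$ for all $j\ge k$.*

**Proof** Suppose that $j\ge k$ and $a_j(t)\le1/5$. By (2) and (10), $1+t\sigma_j\le e^{1/5}<5/4$. Hence $\sigma_j\le1/(4t)$ and $\theta_{j,d+1}\ge4t$. If $d\ge1$, then $\theta_{j,d}\le\lambda_d+\Delta_k\le t/10$, and (12) gives

$$\sin^2\alpha_j\le\frac{3(\Delta_j-\Delta_{j+1})}{2t}\le\frac3{40}.$$

Now (11) yields $a_{j+1}(t)\le a_j(t)+2(\Delta_j-\Delta_{j+1})/t$, which also holds for $d=0$. These increments sum to at most $2\Delta_k/t\le1/10$. By induction, $a_j(t)\le1/5$ for all $j\ge k$. $\Box$

**Theorem 2** *There are absolute constants $C_0$ and $C$ with the following property. If $M\ge C_0Lm$ and $G_M\le M/(C_0m)$, then Algorithm 1 with $m$ inner iterations satisfies, for every $k$,*

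$$\log\frac1{\rho_k}\le C\Big(L+G_M+k\,\frac{m^2}{M^2}G_M^2\Big).$$

**Proof** Write $G=G_M$ and $\ell=\lfloor M/(2m)\rfloor$. For large $C_0$ we have $\ell\ge M/(4m)$, $\ \ell m+d\le M<n$ and $G\le\ell/500$. For $j\le\ell$, the polynomial $WU_j$ has degree at most $M$ and is bounded by $Z_j$ on the spectrum. Theorem 5 of the Appendix therefore gives

$$\log\frac{U_j(-t)}{Z_j}\le G\sqrt{t/\gamma}+O(L)\qquad(j\le\ell,\ t\ge\gamma).\tag{13}$$

We first show that Lemma 3 applies within the first $\ell$ cycles. Fix

$$t=\gamma\Big(\frac{\ell}{100G}\Big)^2,\qquad t_j=\max(t,40\Delta_j).$$

Then $25\gamma\le t\le1$, where the upper bound follows from $G\ge M\sqrt\gamma$. The $t_j$ are nonincreasing and lie in $[\gamma,40(d+1)]$. The definition of $F_j$ and (2) give

$$F_j(t_{j+1})\le(t_j/t_{j+1})^{2d+1}F_j(t_j),\qquad \log u_j(-t_{j+1})\le\log u_j(-t)+40\sigma_j\Delta_{j+1}.$$

We insert these in (4) and sum. By Lemma 1 and (13),

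$$\sum_{j<\ell}a_j(t_{j+1})\le2\log\frac{U_\ell(-t)}{Z_\ell}+O(L)\le\frac{\ell}{50}+O(L).$$

The terms are nonnegative, and at most $\log_2(t_0/t)=O(L)$ indices have $t_{j+1}<t_j/2$. If $C_0$ is large, there is thus a $j<\ell$ with $t_{j+1}\ge t_j/2\ge20\Delta_j$ and $a_j(t_{j+1})\le1/10$. Since $t_{j+1}\ge t$, Lemma 3 shows that

$$\sigma_j\le\frac1{4t}\qquad\text{for all }j\ge\ell.\tag{14}$$

For the earlier cycles we use $x\le2\log(1+x)$ on $[0,1]$, together with (13) at $\gamma$ and Lemma 1. These give $\gamma\sum_{j<\ell}\sigma_j\le2\log U_\ell(-\gamma)\le2G+O(L)$. Consequently

$$S:=\gamma\sum_{j<k}\sigma_j\le2G+O(L)+2500\,k\,G^2/\ell^2.\tag{15}$$

It remains to exclude that an early shift removes all the slowly converging components. Let $f(y)=-\sum_{\theta>y}\log(1-y/\theta)$, where $\theta$ runs over the roots of $U_k$. Since $-\int_0^z\log(1-x)\,dx\le z^2$ for $0\le z\le1$, each root contributes at most $4\gamma^2/\theta$ to $\int_\gamma^{2\gamma}f$. Hence $f(y)\le4S$ for some $y\in[\gamma,2\gamma]$.

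If $U_k$ has no root in $[\gamma,y]$, then $Z_k\ge U_k(\gamma)\ge e^{-4S}$. Otherwise let $j<k$ be the last index with $\theta:=\theta_{j,d+1}\le y$. By (14), $j<\ell$. Put

$$\tilde u=\frac{u_j}{1-\lambda/\theta},\qquad Y=\max_{\gamma\le\lambda_i\le\theta}|U_{j+1}(\lambda_i)|.$$

The vector $(W\tilde u)(A)x_j=(W\tilde u)(A_j)x_j$ lies in the span of the first $d+1$ Ritz vectors. Therefore

$$\sum_{i>d}c_i^2\,W(\lambda_i)^2U_j(\lambda_i)^2\,(\lambda_i-\theta)\tilde u(\lambda_i)^2\le0.$$

On $(\theta,1]$ we have $(\lambda-\theta)\tilde u^2\ge\gamma^2u_j^2$. On $[\gamma,\theta]$ we have $(\theta-\lambda)\tilde u^2=\theta\tilde uu_j\le u_j$. It follows that

$$\xi^2\delta^{2d}\gamma^2\,U_{j+1}(\lambda_i)^2\le Z_jY\qquad(\lambda_i>\theta).$$

For the other $i>d$, trivially $U_{j+1}(\lambda_i)^2\le Z_{j+1}Y$. By Lemma 1 and (13),

$$Y\ge e^{-O(L)}Z_{j+1}^2\ge e^{-2G-O(L)}.$$

All roots of $U_k/U_{j+1}$ exceed $y$, so $Z_k\ge Ye^{-f(y)}$. In both cases, then, $\log(1/Z_k)\le2G+4S+O(L)$. The theorem follows from (15) and Lemma 1. $\Box$

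We can now state the main result. Both runs use the same $A$, $x_0$ and $d$.

**Theorem 3** *There are absolute constants $C_1$ and $C$ with the following property. Let $A$, $x_0$, $d$ and $L$ be as in Section 2. Assume $\Lambda\ge C_1L$ and $M\ge C_1Lm$, and put $N=\max(N_m,\Lambda)$. Then*

$$N_M\le C\Big(\frac{m^2}{M^2}N+\frac mM\sqrt{\Lambda N}+1\Big).\tag{16}$$

*In particular, $N_M=O\big((m/M)^2N_m+\Lambda\big)$.*

**Proof** We may assume $n>d+M$. We claim that, for an absolute $c>0$,

$$G_M\ge c\min\Big(\Lambda,\ \frac Mm\sqrt{\Lambda/N}\Big).$$

If $G_M>M/(C_0m)$, this holds because $N\ge\Lambda$. Otherwise Theorem 2 with $k=N_m$ gives $\Lambda\le C(L+G_M+N(m/M)^2G_M^2)$, and the claim follows when $C_1$ is large.

Theorem 1, applied with $M$ inner iterations, gives

$$N_M\le2+O(\Lambda/\log\cosh G_M)=O\big(1+\Lambda G_M^{-2}+\Lambda G_M^{-1}\big).$$

Inserting the claim proves (16). The last statement follows from the arithmetic-geometric mean inequality. $\Box$

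The total number of inner iterations is $MN_M$. By (16), it is $O(m\sqrt{\Lambda N})$ throughout the range

$$\max\big(C_1L,\sqrt{N/\Lambda}\big)\le M/m\le\sqrt{\Lambda N}.$$

This agrees with the broad range of good cycle lengths reported in [6]. The upper end of the range gives a comparison with the unrestarted method.

**Corollary 1** *Assume $\Lambda\ge C_1L$. Let $d+N_\infty$ be the dimension of the Krylov subspace at which the unrestarted method first reaches the tolerance from $x_0$. Then, for every $m$,*

$$N_\infty\le Cm\sqrt{\Lambda\max(N_m,\Lambda)}$$

*with an absolute constant $C$. Consequently, if $m<N_\infty/(C\Lambda)$, then*

$$mN_m\ge\frac{N_\infty^2}{C^2m\Lambda}.$$

**Proof** Take $M=\lceil m\sqrt{\Lambda N}\rceil\ge C_1Lm$. Then $N_M=O(1)$ by (16). The unrestarted method minimizes the error over the whole Krylov subspace, so $N_\infty\le MN_M$. If $m<N_\infty/(C\Lambda)$, the resulting bound forces $N_m>\Lambda$, and the second inequality follows. $\Box$

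For $d=0$ and $m=1$, the corollary compares conjugate gradients with steepest descent on each individual problem. The familiar comparison of $\sqrt\kappa$ with the condition number $\kappa$ concerns only their worst cases.

## 4 Examples - I

We show that the exponent two in Theorem 3 cannot be improved.

**Example 1:** Let $A$ be the five point Laplacian on the unit square with mesh width $h$, as in [6, Example 2]. Take $d=1$ and a random $x_0$. Then $\gamma$ is of order $h^2$. With probability at least $1-h$ we may take $\xi=h^4$, so that $L$ is of order $\log(1/h)$.

Up to an affine map, the eigenvalues are $(\cos i\pi h+\cos j\pi h)/2$, and they include the points $\cos i\pi h$. Let $M=\lfloor1/(2\pi h)\rfloor$. By Bernstein's inequality, a polynomial of degree $M$ that is bounded by one at these points is bounded by two on $[-1,1]$. Hence $\cosh G_M\le2T_M(1+2\gamma)=O(1)$. Theorem 2 now bounds $N_m$ from below, and Theorem 1 with $G_m\ge m\sqrt\gamma$ bounds it from above. For suitable absolute constants,

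$$\frac{c\Lambda}{m^2h^2}\le N_m\le\frac{C\Lambda}{m^2h^2}\qquad\text{if }\ \Lambda\ge C\log\frac1h\ \text{ and }\ m\le\frac{c}{h\log(1/h)}.$$

On fine meshes, the decrease in this range is therefore exactly of quadratic order.

## 5 Preconditioning

We now consider a symmetric pencil $(A,B)$ with $B>0$ whose smallest eigenvalue $\lambda_*$ is simple. Given $x$ with Rayleigh quotient $\varrho$, one outer iteration of the method of Golub and Ye minimizes the Rayleigh quotient over

$$\operatorname{span}\{x,(A-\varrho B)x,\dots,(A-\varrho B)^mx\}.$$

A fixed preconditioner $RR^T$ replaces the pencil by $(R^{-1}AR^{-T},R^{-1}BR^{-T})$, and we assume this has been done. Replacing $A$ by a positive multiple of $A-\lambda_*B$ does not change the iterates. We may thus assume that $\lambda_*=0$, $\|A\|=1$, and $A\ge0$ has the unit null vector $z$. The Rayleigh quotients $\varrho_k$ are then the eigenvalue errors. In this section the constants in $O(\cdot)$ may depend on the problem.

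Let $0<\lambda_1<\dots<\lambda_n$ be the distinct eigenvalues of $A$ on $z^\perp$, and let

$$\epsilon_m=\min_{\deg p\le m,\ p(0)=1}\ \max_i|p(\lambda_i)|.$$

Golub and Ye proved that the asymptotic reduction factor of $\varrho_k$ is at most $\epsilon_m^2$ when $\varrho_0$ lies below the second eigenvalue of the pencil [6, proof of Theorem 2].

For $0\ne v\perp z$, let $\Psi(v)$ be the vector of least $A$-norm in $v+\operatorname{span}\{Av,\dots,A^mv\}$, and let $\omega(v)=\|\Psi(v)\|_A/\|v\|_A\le\epsilon_m$. Iterating $\Psi$ is Algorithm 1 with $d=0$ and initial residual $Av$. We have $\omega(v)>0$ exactly when $v$ has components in more than $m$ eigenspaces. On this open set $\Psi$ and $\omega$ are analytic, and $\omega(\Psi(v))\ge\omega(v)$ by (11) with $t\to0$.

**Lemma 4** *Let $\beta>0$. If $e\perp z$ is sufficiently small and $\omega(e)\ge\beta$, then one outer iteration maps $z+e$ to a multiple of $z+e'$, where $e'\perp z$ and $e'=\Psi(e)+O(\|e\|_A^2)$ uniformly in $e$.*

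**Proof** Write $e=rv$ with $\|v\|_A=1$, and put $x=z+e$. The admissible $v$ form a compact set, since $\omega$ is an infimum of continuous functions. The old and new Rayleigh quotients $\varrho$ and $\varrho'$ are $O(r^2)$. Let $Y$ have the columns $r^{-1}(A-\varrho B)^jx=A^jv+O(r)$, $1\le j\le m$. For small $r$ the matrix $Y^TAY$ is uniformly positive definite. Hence the new vector is not in the range of $Y$ and can be scaled to the form $x+rYb$. The Galerkin condition $Y^T(A-\varrho'B)(x+rYb)=0$ gives

$$b=-(Y^TAY)^{-1}Y^TAv+O(r).$$

Therefore $x+rYb=z+r\Psi(v)+O(r^2)$, and rescaling proves the lemma. $\Box$

The second part of the next theorem complements Theorem 3. It is asymptotic in $k$, but it has explicit constants and will apply to ratios $M/m$ as small as two.

**Theorem 4** *Start the method of Golub and Ye from $z+rv$, where $v\perp z$ and $r>0$.*

*(a) Let $v$ have a component in every eigenspace of $A$ on $z^\perp$, and define $L$ by (1) for $d=0$ and $x_0=Av/\|Av\|$. Let $\Lambda\ge C_1L$ and $M\ge C_1Lm$. For all sufficiently small $r$, depending on these data, the numbers of outer iterations needed to reach $\varrho_k\le e^{-\Lambda}\varrho_0$ satisfy (16) with an absolute constant.*

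*(b) Let $n>2m$. For almost every $v$, the limit $\tau_m=\lim_k\varrho_{k+1}/\varrho_k$ exists for all sufficiently small $r$, and*

$$\epsilon_{2m}-o(1)\le\tau_m\le\epsilon_m^2\qquad(r\to0).$$

**Proof** Write the iterates as multiples of $z+e_k$ with $e_k\perp z$.

(a) If $n\le M$, then $v\in\operatorname{span}\{Av,\dots,A^Mv\}$. With $M$ inner iterations we then have $\varrho_1=O(r^4)$, so $N_M=1$ for small $r$. If $n>M$, Lemma 4 gives $e_k/r\to\Psi^k(v)$ for each fixed $k$ and for both cycle lengths. Thus $\varrho_k/\varrho_0$ tends to the error $\rho_k$ of Algorithm 1 with $d=0$. Since $\rho_k$ decreases strictly, each iteration count is, for small $r$, that of Algorithm 1 or one more. Theorem 3 now applies.

(b) We use the following result of Zhuk [14]; see also [3, Lemma 2.1]. In a nonterminating restarted conjugate gradient iteration, each of the sequences $u_{2k}$ and $u_{2k+1}$ converges coefficientwise. Let $P=\lim u_{2k}u_{2k+1}$.

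The value $u_k(\lambda_i)$ is analytic in $v$ on $\{\omega>0\}$. This set is connected, because its complement is a finite union of subspaces of codimension at least two. By Proposition 1, $u_k(\lambda_i)\ne0$ when $v$ has components in exactly $m+1$ eigenspaces, including the $i$-th. So for almost every $v$, no component ever vanishes. For such $v$, Lemma 1 gives

$$\lim_j\omega(\Psi^j(v))^2=\lim_k\rho_{2k}^{1/(2k)}=\max_i|P(\lambda_i)|\ge\epsilon_{2m}.\tag{17}$$

Take $\beta=\omega(v)/2$. As long as $e_k$ is small and $\omega(e_k)\ge\beta$, Lemma 4 yields

$$\frac{\|e_{k+1}\|_A}{\|e_k\|_A}=\omega(e_k)+O(\|e_k\|_A),\qquad \omega(e_{k+1})\ge\omega(e_k)-O(\|e_k\|_A).$$

For small $r$, induction shows that $\|e_k\|_A\le\|e_0\|_A((1+\epsilon_m)/2)^k$ and $\omega(e_k)\ge\omega(v)-O(r)\ge\beta$ for all $k$. Hence $\omega(e_k)$ converges, and for each $j$ its limit lies between $\omega(e_j)-O(r)$ and $\epsilon_m$. Since $\varrho_k\sim\|e_k\|_A^2/z^TBz$, the square of this limit is $\tau_m$. Letting first $r\to0$ and then $j\to\infty$, we obtain the result from (17). $\Box$

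For $M=2\ell m$, composition with $T_\ell$ gives $\epsilon_M\le1/T_\ell(1/\epsilon_{2m})$. Under the assumptions of (b), the asymptotic factor for $M$ inner iterations is therefore at most

$$T_\ell(1/\tau_m)^{-2}+o(1).$$

If $\tau_m=1-s$ and $\ell^2s$ is small, the first term is approximately $1-\frac12(M/m)^2s$.

## 6 Examples - II

An exponential decrease is not the general rule, by Example 1, but it does occur.

**Example 2:** In the setting of Section 5, let the eigenvalues on $z^\perp$ be $1,\frac12,\dots,2^{1-n}=\gamma$. For $m<n$, the polynomial $\prod_{j=0}^{m-1}(1-2^j\lambda)$ shows that $1-\epsilon_m\ge2^{m-1}\gamma$.

Conversely, let $p$ be the optimal polynomial, and interpolate $1-p$ at $0$ and the $m$ largest eigenvalues. The Lagrange polynomial for the node $2^{-j}$ is at most $4\cdot2^j\gamma$ in modulus at $\gamma$, because $\prod_{i\ge1}(1-2^{-i})>1/4$. Hence $1-\epsilon_m\le1-p(\gamma)\le2^{m+3}\gamma$. For $2m<n$ and almost every $v$, Theorem 4(b) gives

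$$2^{m-1}\gamma\le1-\tau_m\le2^{2m+3}\gamma+o(1).$$

As long as $4^m\gamma$ is small, the asymptotic number of outer iterations per digit lies between two exponentially decreasing functions of $m$.

## 7 Concluding Remarks

We have shown that the rapid decrease observed by Golub and Ye is a property of restarting with Ritz values and needs no special spectrum. Under the assumptions of Theorem 3, it is at least quadratic for every symmetric matrix until the iteration count is of order $\Lambda$. The reason is that, when convergence is slow, the shifts are permanently kept away from the low end of the spectrum.

The analysis is in exact arithmetic, and its absolute constants are too large to predict individual iteration counts. We do not know whether the condition $M\ge C_1Lm$ can be relaxed to $M\ge Cm$ at a finite tolerance for random initial vectors. For $B\ne I$ our results are local, and a corresponding law from a random initial vector remains to be found.

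## A Appendix. A Growth Bound for Polynomials

The following estimate of Bernstein–Walsh type was used in the proof of Theorem 2.

**Theorem 5** *Let $M<n$, $\deg p\le M$ and $t\ge\gamma$. Then*

$$|p(-t)|\le\exp\big(G_M\sqrt{t/\gamma}\big)\max_i|p(\lambda_i)|.$$

**Proof** Let $Q$ be the monic polynomial of degree $M$ of least maximum modulus on the spectrum, rescaled so that this maximum is one. By the alternation theorem, $Q$ takes the values $\pm1$ alternately at $M+1$ eigenvalues. Lagrange interpolation at these points gives $|p(x)|\le|Q(x)|\max_i|p(\lambda_i)|$ for $x<0$. In particular, $|Q(-\gamma)|=\cosh G_M$.

The alternation also shows that, for $y\in[-1,1]$, all $M$ roots of $Q-y$ lie in $[0,1]$. Thus $Q(-\zeta^2)\notin[-1,1]$ when $\operatorname{Re}\zeta>0$. Let $\Gamma(w)=\log|w+\sqrt{w^2-1}|$ be the Green function of the complement of $[-1,1]$. Then $\Phi(\zeta)=\Gamma(Q(-\zeta^2))$ is positive and harmonic in the right half-plane. By Harnack's inequality, $\Phi(x)/x$ is nonincreasing for $x>0$. Therefore

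$$\log|Q(-t)|\le\Phi(\sqrt t)\le\sqrt{t/\gamma}\,\Phi(\sqrt\gamma)=G_M\sqrt{t/\gamma}.\qquad\Box$$
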